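\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\lam}{\lambda_*}
\newcommand{\gE}{\gamma_{\mathrm E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\ent}{\mathrm{ent}}
\DeclareMathOperator{\Var}{Var}
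\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Red}{Red}

\title{Relaxation Kernel and the Exact Redundancy of Lossy Codes for
Infinite-Alphabet Sources at Non-Degenerate Blahut--Arimoto Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the constant term in the redundancy of optimal lossy source codes
from local data at a Blahut--Arimoto (BA) fixed point. The source is memoryless,
the reproduction alphabet is finite or compact, the distortion is bounded and
smooth in the reproduction letter, and the fixed point is finitely supported and
non-degenerate. Results (i)--(iii) also assume that the equilibrium Gibbs kernel
$K^*_X$ takes infinitely many values.
(i) At inverse temperature $\beta$, the least distortion $D_n$ of a fixed-rate
code of length $n$ satisfies
$n\beta(D_n-D)=\frac12\log n-\Gamma_\fix-\gE+o(1)$. Here $\gE$ is Euler's
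constant, and $\Gamma_\fix$ is given by an explicit water-filling formula built
on the relaxation kernel $\G$.
(ii) The least entropy-plus-distortion cost of a quantiser has an expansion of
the same form, with an explicit constant $\Gamma_\ent$.
(iii) The converse shows that no code covers the source better than a Poisson
process of the same intensity. The suitably centred distortion of every
asymptotically optimal code has a Gumbel limit.
(iv) If $K^*_X$ takes finitely many values and the distortion is non-lattice,
both constants are located within an interval of length at most $1-\gE$. This
length tends to zero as two distinct source letters become close.
The exact expansions apply to squared error for every compactly supported real
source with infinite support, at every temperature where the fixed point is
non-degenerate.
\end{abstract}

\section{Introduction}

The Blahut--Arimoto algorithm~\cite{Blahut,Arimoto} returns a reproduction law
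$q^*$ and a point $(R,D)$ of the rate-distortion curve. Codes of finite length
do not reach this point. For finite alphabets, under regularity conditions,
Pilc~\cite{Pilc} and Zhang, Yang and Wei~\cite{ZYW} showed that the best code of
length $n$ and rate $R$ satisfies
\[
n\beta(D_n-D)=\tfrac12\log n+o(\log n).
\]

Two difficulties stand between this result and the constant term. First, the
constant depends on how the compositions and letters of the codewords fluctuate
about $q^*$ on the scale $n^{-1/2}$, and these fluctuations must be optimised.
Second, the usual converses add up the probabilities of distortion balls as if
the balls were disjoint, while the balls of a random code overlap. The overlap
costs $1-\gE$ nats, and one has to decide whether a structured code can avoid it.

The first difficulty is a second-order problem at the fixed point.
Wang~\cite{Wang} organised the local convergence theory of the BA algorithm
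around the \emph{relaxation kernel} $\G$, the Hessian of the free energy at
$q^*$. We show that $\G$ also supplies the covariance of a finite-dimensional
Gaussian problem whose value is the best random-coding constant. We resolve the
second difficulty by a converse that exchanges nearby source letters.

\subsection{Main Contributions}

All results assume a bounded smooth distortion and a finitely supported,
non-degenerate fixed point (Assumptions~\ref{ass:reg} and~\ref{ass:nd}).
Items (ii)--(iv) also assume that the law of $K^*_X$ has infinite support.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Water-filling formula} (Section~\ref{sec:gauss}). The local
optimisation of a codebook has the value
\[
\Gamma=\Gamma_0+\tfrac12\sum_{j:\,s_j>1}(s_j-1-\log s_j),
\]
where $\Gamma_0$ and the eigenvalues $s_j$ are single-letter quantities.

\item \textbf{Poisson bound for arbitrary codes} (Section~\ref{sec:poisson}).
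With the natural normalisation, at most $e^{-u}+o(1)$ codewords reach the score
$u$ on average. For every code, none reaches it with probability at least
$\exp(-e^{-u})-o(1)$.

\item \textbf{Exact redundancy} (Section~\ref{sec:main}). For fixed-rate and for
entropy-coded quantisation, the total redundancy is
\[
\tfrac12\log n-\Gamma-\gE+o(1),
\]
with $\Gamma=\Gamma_\fix$ and $\Gamma=\Gamma_\ent$ respectively.

\item \textbf{Structure of optimal codes} (Section~\ref{sec:main}). Every
asymptotically optimal code obeys a Gumbel limit law. Codes of constant
composition $q^*$ are strictly suboptimal when $q^*$ has at least three atoms.
\end{enumerate}

For finite source alphabets with non-lattice distortion we obtain the same
constants up to an error of at most $1-\gE$. We do not prove that this error is
zero.

\subsection{Relation to Prior Work}

\paragraph{Redundancy of lossy codes.}
Yang and Zhang~\cite{YZ} extended logarithmic upper bounds to abstract
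alphabets. Kostina and Verd\'u~\cite{KV} and Tan~\cite{Tan} study the
excess-distortion criterion, and Fan~\cite{Fan} studies variable-length
redundancy. To our knowledge these analyses stop at the logarithmic term or at
an undetermined constant. We use the Lagrangian form of entropy-coded
quantisation, as in~\cite{GLL}.

\paragraph{Random and structured codes.}
The gap between disjoint and randomly placed balls is the gap between Zador's
two bounds for high-resolution quantisation~\cite{Zador}.
Ordentlich~\cite{Ordentlich} showed that the lower bound conjectured by Conway
and Sloane~\cite{CS} nearly equals Zador's random-coding bound in high
dimension. Mulgund~\cite{Mulgund} compared Gaussian maxima with independent
ones in his resolution of the weak simplex conjecture. That comparison needs a
common threshold, whereas the thresholds arising here are unequal.

\paragraph{Stationary particle systems.}
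Deducing Poisson behaviour from invariance under a random evolution is an idea
of Liggett~\cite{Liggett} and of Ruzmaikina and Aizenman~\cite{RA}, whose
particles move independently. The scores of codewords do not. We replace
independence by an analogue of Talagrand's positivity principle for
overlaps~\cite{Talagrand}, followed by Slepian's inequality~\cite{Slepian}.

\paragraph{Local BA theory.}
We take $\G$ and its spectral gap from~\cite{Wang}; see also Agmon et
al.~\cite{Agmon} for the Jacobian of the BA map. No convergence theorem from
these papers is used.

\subsection{Organisation}

Section~\ref{sec:setup} fixes the assumptions. Section~\ref{sec:gauss} computes
the constant. Section~\ref{sec:first} estimates the contribution of one
codeword, and Section~\ref{sec:poisson} proves the Poisson bound.
Section~\ref{sec:main} combines these into the main theorem.
Section~\ref{sec:models} treats squared error and symmetric models, and
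Section~\ref{sec:conclusion} concludes. The appendices contain a local limit
lemma and a tail estimate. Logarithms are natural.

\section{Setup}\label{sec:setup}

We introduce the fixed point and its relaxation kernel, and then write both
coding problems as the maximisation of an expected maximum.

\subsection{BA Operator and Fixed Points}

The source has law $p$ on a measurable space $\cX$, and $\beta>0$ is fixed.

\begin{assumption}[Regularity]\label{ass:reg}
The reproduction alphabet $\cY\subset\R^k$ is compact. The distortion $d(x,y)$
is measurable in $x$ and is defined for $y$ in an open ball containing $\cY$.
It is bounded, together with its $y$-derivatives up to order three.
\end{assumption}

For finite $\cY$ this says only that $d$ is bounded and measurable. For a
probability measure $q$ on $\cY$, put $Z_q(x)=\int e^{-\beta d(x,y)}q(dy)$. The
free energy and the BA operator are
\[
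F_\beta(q)=-\E\log Z_q(X),\qquad
(\mathcal Tq)(dy)=q(dy)\,\E\frac{e^{-\beta d(X,y)}}{Z_q(X)}.
\]
Let $q^*$ be a fixed point with finite support $\cY_*$ of size $N\ge2$. Define
\[
\imath(x,y)=-\beta d(x,y)-\log Z_{q^*}(x),\qquad c(y)=\E e^{\imath(X,y)},
\qquad K^*_x(y)=q^*(y)e^{\imath(x,y)}.
\]
The fixed-point equation says that $c=1$ on $\cY_*$. Throughout, $(X,Y)$ has law
$p(dx)K^*_x(y)$, so that $Y\sim q^*$. We put $R=\E\imath(X,Y)$ and
$D=\E d(X,Y)$. Then $F_\beta(q^*)=R+\beta D$.

\subsection{The Relaxation Kernel}

Let $\cH$ be the space of mean-zero functions in $L^2(q^*)$. Multiplication by
$q^*$ identifies it with the Fisher--Rao tangent space of~\cite{Wang}. Define
$\Pi:\cH\to L^2(p)$ by $\Pi\phi=\E[\phi(Y)|X]$.

\begin{definition}[Relaxation kernel]
The relaxation kernel is $\G=\Pi^*\Pi$. Its eigenvalues are
$\lambda_1,\dots,\lambda_{N-1}$, and the smallest is the spectral gap $\lam$.
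\end{definition}

Every $\lambda_i$ is less than $1$, because
$\ip{\phi}{(I-\G)\phi}=\E\Var(\phi(Y)|X)$ and each $K^*_x$ charges all of
$\cY_*$.

\begin{assumption}[Non-degeneracy]\label{ass:nd}
(i) Each point of $\cY_*$ is isolated in $\cY$ or interior to $\cY$.
(ii) For some $\kappa>0$, $c(y)\le\exp(-\kappa\operatorname{dist}(y,\cY_*)^2)$
on $\cY$.
(iii) $\lam>0$.
\end{assumption}

Condition (ii) is the strict form of the optimality condition $c\le1$, so
$(R,D)$ lies on the rate-distortion curve. For finite $\cY$ it says that $c<1$
at unused letters. At an interior atom it gives $\nabla c=0$ and
$\nabla^2c\prec0$. Condition (iii) implies $R>0$.

\begin{lemma}[Additive decomposition]\label{lem:add}
There are a bounded mean-zero function $a$ on $\cX$ and $b\in\cH$ such that
\[
\imath(X,Y)-R=a(X)+b(Y)+r(X,Y),\qquad \E[r|X]=\E[r|Y]=0.
\]
Moreover $v:=\E r^2>0$.
\end{lemma}

\begin{proof}
Take $b=(I-\G)^{-1}\E\bigl[\imath-\E[\imath|X]\,\big|\,Y\bigr]$ and
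$a=\E[\imath|X]-R-\Pi b$. Both conditional expectations of $r$ vanish by
substitution. If $v=0$, then $e^{\imath}$ is a product of a function of $x$ and
a function of $y$. Then $X$ and $Y$ are independent and $\G=0$.
\end{proof}

\subsection{Resolution of the Source}

\begin{definition}[Resolution]\label{def:rho}
The resolution $\rho$ is the infimum of the numbers $t$ with the following
property. There are sets $A,A'\subset\cX$ of positive probability such that, for
all $x\in A$ and $x'\in A'$,
\[
K^*_x\ne K^*_{x'},\qquad \sup_{y\in\cY}|\imath(x,y)-\imath(x',y)|\le t.
\]
The distortion is \emph{non-lattice} if there is no $t>0$ such that
\[
d(x,y)-d(x,y')-d(x',y)+d(x',y')\in t\mathbb Z
\]
for $p\otimes p$-almost all $(x,x')$ and all $y,y'\in\cY_*$.
\end{definition}

\begin{lemma}\label{lem:rho}
If the law of $K^*_X$ has infinite support, then $\rho=0$ and the distortion is
non-lattice.
\end{lemma}

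\begin{proof}
Fix $t>0$. By the Arzel\`a--Ascoli theorem, $\cX$ splits into finitely many
measurable cells on each of which the functions $\imath(x,\cdot)$ are within
$t$ of one another. On some cell of positive probability $K^*_X$ is not almost
surely constant, and this cell contains suitable $A,A'$. Hence $\rho=0$.

For $x\in A$ and $x'\in A'$, the difference $\imath(x,\cdot)-\imath(x',\cdot)$
is not constant on $\cY_*$, since $K^*_x$ and $K^*_{x'}$ are distinct
probability vectors. So some double difference of $d$ lies in $(0,2t/\beta]$.
As $t$ is arbitrary, the distortion is non-lattice.
\end{proof}

\subsection{Codes and Redundancy}

Let $\bX\sim p^n$, and extend $d$ and $\imath$ additively to words. Define
\begin{align*}
D_n&=\inf_{\mathcal C\subset\cY^n,\ |\mathcal C|\le e^{nR}}\
\frac1n\E\min_{\by\in\mathcal C}d(\bX,\by),
&\Red_n^\fix&=n\beta(D_n-D),\\
J_n&=\inf_f\bigl\{H(f(\bX))+\beta\E d(\bX,f(\bX))\bigr\},
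&\Red_n^\ent&=J_n-nF_\beta(q^*).
\end{align*}
Here $f:\cX^n\to\cY^n$ ranges over measurable maps with finite range, and $H$
is entropy.

A \emph{weighted code} is a nonempty finite set of words with weights
$w(\by)>0$ of total at most one. It is \emph{fixed-rate} if every weight equals
$e^{-nR}$. The \emph{score} of a word is
\[
T_\by(\bx)=\imath(\bx,\by)+\log w(\by)+\tfrac12\log n .
\]
We have $J_n=\inf_w\E\min_\by\{-\log w(\by)+\beta d(\bX,\by)\}$. For one
inequality take $w$ to be the law of $f(\bX)$; for the other take $f$ to be the
minimiser. Consequently
\begin{equation}\label{eq:red}
\Red_n=\tfrac12\log n-\sup\E\max_\by T_\by(\bX).
\end{equation}
The supremum is over fixed-rate codes for $\Red_n^\fix$, and over all weighted
codes for $\Red_n^\ent$. A statement without the labels $\fix$ and $\ent$ applies
to both problems.

\section{The Constant: A Water-Filling Formula}\label{sec:gauss}

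In the limit, a codeword is described by three parameters: its composition
$q^*(1+\phi/\sqrt n)$, a displacement $\delta/\sqrt n$ of its letters, and its
description length $nR+\sqrt n\,z$. This section writes down the intensity that
such a codeword contributes and finds the best mixture of parameters. The
formula for the intensity is justified in Section~\ref{sec:first}.

\subsection{Local Parameters}

Let $\mathcal D$ be the space of maps $\delta:\cY_*\to\R^k$ that vanish at
isolated points. For finite $\cY$, $\mathcal D=\{0\}$. Put
\[
\Theta_\fix=\cH\times\mathcal D\times\{0\},\qquad
\Theta_\ent=\cH\times\mathcal D\times\R .
\]
For $\theta=(\phi,\delta,z)$ let
$\imath_\delta(x,y)=\delta(y)\cdot\nabla_y\imath(x,y)$. Then
$\E[\imath_\delta|Y]=\delta(Y)\cdot\nabla c(Y)=0$. Define
\begin{gather*}
\mu_\theta=\Pi\phi+\E[\imath_\delta|X],\qquad
L_\theta=z-\ip b\phi-\E[r\,\imath_\delta],\\
W(\delta)=-\E\bigl[\delta(Y)^\top\nabla^2c(Y)\,\delta(Y)\bigr].
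\end{gather*}
Let $\cE\subset L^2(p)$ be the finite-dimensional span of $a$ and all the
$\mu_\theta$. The operator $\Sigma=I-\Pi\Pi^*$ is positive definite on $\cE$.
Its eigenvalues other than $1$ are the numbers $1-\lambda_i$. Finally put
\begin{equation}\label{eq:forms}
\alpha_\theta=\Sigma^{-1}\mu_\theta+\frac{L_\theta}{v}\,a,\qquad
Q(\theta)=\ip{\mu_\theta}{\Sigma^{-1}\mu_\theta}+\frac{L_\theta^2}{v}+W(\delta).
\end{equation}
The quadratic form $Q$ is positive definite. Indeed, $Q(\theta)=0$ forces
$\delta=0$, then $\phi=0$ because $\lam>0$, and then $z=0$.

\begin{definition}[Redundancy constant]\label{def:Gamma}
Let $s_j$ be the eigenvalues of the form $\|\alpha_\theta\|^2$ relative to $Q$
on $\Theta$. Put $g(s)=\frac12(s-1-\log s)$ for $s\ge1$, and $g(s)=0$ for
$s<1$. Define
\begin{align}
\Gamma_0&=-\frac12\log(2\pi v)-\frac{\|a\|^2}{2v}
-\frac12\log\det(I-\G)-\frac12\operatorname{tr}\bigl(\G(I-\G)^{-1}\bigr),
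\label{eq:G0}\\
\Gamma&=\Gamma_0+\sum_jg(s_j).\label{eq:Gamma}
\end{align}
The choices $\Theta=\Theta_\fix$ and $\Theta=\Theta_\ent$ give $\Gamma_\fix$ and
$\Gamma_\ent$.
\end{definition}

\subsection{The Optimal Mixture}

Let $\xi$ be a standard Gaussian vector in $\cE$. Define
\begin{equation}\label{eq:Lambda}
\Lambda_\theta(\xi)=e^{-W(\delta)/2}\,
\frac{d\mathcal N(\mu_\theta,\Sigma)}{d\mathcal N(0,I)}(\xi)\,
\frac1{\sqrt{2\pi v}}\exp\Bigl(-\frac{(\ip\xi a-L_\theta)^2}{2v}\Bigr).
\end{equation}
For a probability measure $\nu$ on $\Theta$, write
$\Lambda_\nu=\int\Lambda_\theta\,\nu(d\theta)$.

\begin{proposition}[Water-filling]\label{prop:wf}
There is a Gaussian measure $\nu^*$ on $\Theta$ such that
$h^*:=\log\Lambda_{\nu^*}$ is a polynomial of degree at most two,
$\E h^*(\xi)=\Gamma$, and
\begin{equation}\label{eq:dual}
\E\bigl[\Lambda_\theta(\xi)e^{-h^*(\xi)}\bigr]\le1\qquad
\text{for all }\theta\in\Theta.
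\end{equation}
\end{proposition}

\begin{proof}
Expanding the squares in~\eqref{eq:Lambda} gives
\begin{gather*}
\Lambda_\theta=\Lambda_0\exp\bigl(\ip\xi{\alpha_\theta}-\tfrac12Q(\theta)\bigr),\\
\Lambda_0=\frac{1}{\sqrt{2\pi v\det\Sigma}}
\exp\Bigl(-\frac12\ip\xi{(\Sigma^{-1}-I)\xi}-\frac{\ip\xi a^2}{2v}\Bigr).
\end{gather*}
In particular $\E\log\Lambda_0=\Gamma_0$. Choose coordinates $\theta_j$ in which
$Q=\sum\theta_j^2$ and $\|\alpha_\theta\|^2=\sum s_j\theta_j^2$. Then
\[
\Lambda_\theta=\Lambda_0\prod_j\exp(\theta_jU_j-\theta_j^2/2),
\]
where the $U_j\sim\mathcal N(0,s_j)$ are independent linear functions of $\xi$.
Under $\nu^*$, let the $\theta_j$ be independent centred Gaussians of variance
$(s_j-1)^+$. Gaussian integration gives
\[
\Lambda_{\nu^*}=\Lambda_0\prod_{j:\,s_j>1}s_j^{-1/2}
\exp\Bigl(\frac{s_j-1}{2s_j}U_j^2\Bigr),
\]
so $\E h^*=\Gamma$. The expectation in~\eqref{eq:dual} factorises over $j$. If
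$s_j>1$, dividing by the $j$th factor above turns the law $\mathcal N(0,s_j)$
into $\mathcal N(0,1)$, and the result is $1$. If $s_j\le1$, the result is
$\exp(\theta_j^2(s_j-1)/2)\le1$.
\end{proof}

\section{The Contribution of One Codeword}\label{sec:first}

We now estimate the probability that a given word reaches a given score,
uniformly over words and weights. The dual inequality~\eqref{eq:dual} then bounds
the expected number of high-scoring words in any code. The letters $C$ and $c_1$
denote positive constants that do not depend on $n$ or on the code.

Define $\xi_n(\bx)\in\cE$ by $\ip{\xi_n}f=n^{-1/2}\sum_tf(x_t)$ for $f\in\cE$.
Under $p^n$ this vector has mean zero and identity covariance, and it converges
in law to $\xi$. By Hoeffding's inequality,
$\Pr(\|\xi_n\|^2>t)\le Ce^{-c_1t}$.

For a word $\by$, let $\bar y_t$ be a nearest point of $\cY_*$ to $y_t$. Put
$e_t=y_t-\bar y_t$ and $\ell(\by)=\sum_t|e_t|^2$, and let $n_y$ count the $t$
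with $\bar y_t=y$. The parameter $\theta=(\phi,\delta,z)$ of a word of weight $w$
is given by
\[
\phi(y)=\sqrt n\Bigl(\frac{n_y}{nq^*(y)}-1\Bigr),\qquad
\delta(y)=\frac{\sum_{t:\bar y_t=y}e_t}{\sqrt n\,q^*(y)},\qquad
z=-\frac{\log w+nR}{\sqrt n},
\]
except that $\delta=0$ at isolated atoms. Note that $|\delta|\le C\sqrt\ell$.

Let $P_y(dx)=e^{\imath(x,y)}p(dx)/c(y)$ and $P_\by=\prod_tP_{y_t}$, with
expectation $\E_\by$. Put $c(\by)=\prod_tc(y_t)\le e^{-\kappa\ell}$. For every
event $E$,
\begin{equation}\label{eq:tilt}
p^n(E)=w\,c(\by)\sqrt n\;\E_\by[e^{-T_\by};E].
\end{equation}
Near an interior atom,
$dP_{y_t}/dP_{\bar y_t}=1+e_t\cdot\nabla_y\imath+O(|e_t|^2)$. Near an isolated
atom the ratio is $1+O(|e_t|^2)$, because $e_t$ is zero or bounded away from
zero. Hence, for bounded $f$ on $\cX\times\cY_*$,
\begin{equation}\label{eq:mean}
\E_\by\frac1{\sqrt n}\sum_t\bigl(f(X_t,\bar y_t)-\E f(X,Y)\bigr)
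=\E\bigl[f\cdot(\phi(Y)+\imath_\delta)\bigr]+O(\ell/\sqrt n).
\end{equation}

\begin{lemma}[Uniform bounds]\label{lem:unif}
For every word, every $u\in\R$, every $s>0$ and every bounded $f$ on
$\cX\times\cY$,
\begin{gather}
p^n(T_\by\ge u)\le Cw\,e^{-u-\kappa\ell/2},\label{eq:u1}\\
p^n\Bigl(T_\by\ge u,\ \Bigl|\sum_t\bigl(f(X_t,y_t)-\E_\by f(X_t,y_t)\bigr)\Bigr|
\ge s\sqrt n\Bigr)\le\frac{Cw\,e^{-u}\|f\|_\infty^2}{s^2}.\label{eq:u2}
\end{gather}
\end{lemma}

\begin{proof}
We may take $n$ large. If $\ell>\sqrt n$, then
$c(\by)\sqrt n\le Ce^{-\kappa\ell/2}$, and both bounds follow
from~\eqref{eq:tilt} and Chebyshev's inequality.

Suppose $\ell\le\sqrt n$. For $y\in\cY_*$ the variable $\imath(X,y)$ is not
constant, since otherwise $\Pi(\mathbf 1_{\{y\}}-q^*(y))=0$. By continuity, all
but $O(\sqrt n)$ summands of $T_\by$ have variance at least $c_1$ under $P_\by$.
Split the coordinates into two halves. By the Berry--Esseen theorem, the sum over
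either half lies in any given unit interval with probability at most $C/\sqrt n$.
Summing~\eqref{eq:tilt} over the intervals $[u+j,u+j+1)$ gives~\eqref{eq:u1}, as
in~\cite[Lemma~47]{PPV}.

In~\eqref{eq:u2}, one half must deviate by $s\sqrt n/2$. Apply Chebyshev's
inequality to that half and the interval bound to the other, which is
independent of it.
\end{proof}

\begin{lemma}[Limiting intensity]\label{lem:int}
Take a sequence of weighted words with $\ell$ bounded and parameters tending to
$\theta$. For continuous $h:\cE\to\R$, $u\in\R$ and $B<\infty$,
\[
\limsup_n\frac1w\,p^n\bigl(T_\by\ge u+h(\xi_n),\ \|\xi_n\|\le B\bigr)
\le e^{-u}\,\E\bigl[\Lambda_\theta(\xi)e^{-h(\xi)}\bigr].
\]
\end{lemma}

\begin{proof}
\textit{Step 1 (Cost of displacement).}
At most $\ell n^{1/4}$ coordinates have $|e_t|>n^{-1/8}$, and together they
contribute $o(1)$ to $\delta$. For these coordinates, and for those at isolated
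atoms, use $c(y_t)\le1$. For the others,
\[
\log c(y_t)=\tfrac12e_t^\top\nabla^2c(\bar y_t)e_t+O(|e_t|^3),
\]
and the errors sum to $o(1)$. The Cauchy--Schwarz inequality, applied for each
atom, gives $\limsup c(\by)\le e^{-W(\delta)/2}$.

\textit{Step 2 (Gaussian limit).}
Under $P_\by$, the difference $\imath(\bX,\by)-\imath(\bX,\bar\by)$ has mean and
variance $O(\ell)$. It is therefore negligible on the scale $\sqrt n$. Means of
normalised sums are given by~\eqref{eq:mean}, and their covariances tend to
$\E\Cov(\cdot,\cdot\,|Y)$. By Lemma~\ref{lem:add}, the means and covariances of
$(\xi_n,T_\by/\sqrt n)$ converge to those of
\begin{equation}\label{eq:limit}
\bigl(\xi',\ \ip{\xi'}a-L_\theta+\sqrt v\,Z\bigr),\qquad
\xi'\sim\mathcal N(\mu_\theta,\Sigma),
\end{equation}
where $Z$ is an independent standard normal variable. The density
of~\eqref{eq:limit} at $(\xi,0)$ is $e^{W(\delta)/2}\Lambda_\theta(\xi)$ times
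the standard Gaussian density at $\xi$.

\textit{Step 3 (Local limit).}
Locally uniformly in $\omega$,
\[
\frac1n\sum_t\bigl|\E_\by e^{i\omega\imath(X_t,y_t)}\bigr|\longrightarrow
\E\bigl|\E[e^{i\omega\imath}|Y]\bigr|.
\]
We use this lemma only for non-lattice distortions, which we assume from here to
the end of Section~\ref{sec:main}; the limit is then less than $1$ for
$\omega\ne0$. Apply Lemma~\ref{lem:llt} of Appendix~\ref{app:llt}
to~\eqref{eq:tilt}, with the event restricted to $T_\by\le K$. Integrating
$e^{-T}$ over $T\ge u+h(\xi)$ gives the stated bound. The part $T_\by>K$
contributes at most $Ce^{-K}$ by~\eqref{eq:u1}, and we let $K\to\infty$.
\end{proof}

Fix $B$. For a word of a weighted code, define its \emph{normalised score}
\[
S_\by=\begin{cases}T_\by-h^*(\xi_n),&\|\xi_n\|\le B,\\
-\infty,&\text{otherwise.}\end{cases}
\]
Let $N_u$ be the number of codewords with $S_\by\ge u$. Given a finite family
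$\cF$ of bounded functions on $\cX\times\cY_*$, call $\by$ \emph{typical for}
$\bx$ if $\ell(\by)\le n^{1/4}$ and
\[
\Bigl|\frac1n\sum_tf(x_t,\bar y_t)-\E f(X,Y)\Bigr|\le n^{-1/5}
\qquad\text{for all }f\in\cF.
\]

\begin{proposition}[First moments]\label{prop:first}
Let the distortion be non-lattice. For every sequence of codes, every $u$ and
every $\cF$:
\begin{enumerate}[label=(\Alph*)]
\item $\limsup_n\E N_u\le e^{-u}$;
\item the expected number of atypical codewords with $S_\by\ge u$ tends to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
The weights sum to at most one, so it suffices to bound $p^n(S_\by\ge u)/w$
uniformly over words. Since $h^*$ is bounded on the ball of radius $B$, the event
$S_\by\ge u$ implies $T_\by\ge u'$ for a constant $u'$.

We claim that the ratio tends to zero along any sequence with
$\ell+\|\phi\|+|z|\to\infty$. After passing to a subsequence there are three
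cases.
\begin{itemize}
\item If $\ell\to\infty$, use~\eqref{eq:u1}.
\item If $\ell$ is bounded and $\|\phi\|\to\infty$, then~\eqref{eq:mean} gives
$\|\E_\by\xi_n\|\ge\sqrt\lam\,\|\phi\|-O(1)\to\infty$. Apply~\eqref{eq:u2} to
the coordinates of $\xi_n$.
\item If only $|z|\to\infty$, then $|\E_\by T_\by|/\sqrt n\to\infty$.
Use~\eqref{eq:u2} with $f=\imath$ on $\{u'\le T_\by\le K\}$, and~\eqref{eq:u1}
on $\{T_\by>K\}$.
\end{itemize}
Any other sequence has a subsequence to which Lemma~\ref{lem:int}
and~\eqref{eq:dual} apply. This proves (A).

For (B), the claim disposes of words with $\ell+\|\phi\|>n^{1/4}$. For the
remaining words, \eqref{eq:mean} shows that the empirical mean of $f$ has
$P_\by$-expectation $\E f+O(n^{-1/4})$. Now apply~\eqref{eq:u2} with
$s=\frac12n^{3/10}$.
\end{proof}

\section{A Poisson Bound for Arbitrary Codes}\label{sec:poisson}

Proposition~\ref{prop:first} gives $\Pr(N_u=0)\ge1-e^{-u}-o(1)$, which would be
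sharp for disjoint balls. This section improves it to the Poisson value. We
perturb the source word by exchanges that preserve its law. Stationarity rules
out negative correlation between the resulting score increments, and a Gaussian
comparison does the rest.

\begin{theorem}[Poisson bound]\label{thm:poisson}
There is a universal nondecreasing function $\omega:[0,\infty)\to[0,1]$, with
$\omega(0)=\omega(0+)=0$, such that the following holds. If the distortion is
non-lattice, then for every sequence of codes and every $u$,
\[
\liminf_n\Pr(N_u=0)\ge\exp(-e^{-u})-(1+e^{-u})\,\omega(\rho).
\]
\end{theorem}

\subsection{The Exchange Chain}

Fix $\varepsilon$ with $2\rho<\varepsilon\le\frac12$. Choose $A,A'$ as in
Definition~\ref{def:rho} with $t=\varepsilon/2$; these sets are disjoint. For a
source word $\bx$, let $I=\{t:x_t\in A\}$ and $I'=\{t:x_t\in A'\}$. One step of
the chain picks $(t,t')$ uniformly from $I\times I'$ and exchanges $x_t$ with
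$x_{t'}$. If either set is empty, it does nothing.

The chain is reversible with respect to $p^n$, and it leaves $\xi_n$ unchanged.
One step changes $S_\by$ by
\[
\Delta_\by=\imath(x_{t'},y_t)-\imath(x_t,y_t)
+\imath(x_t,y_{t'})-\imath(x_{t'},y_{t'}),\qquad|\Delta_\by|\le\varepsilon.
\]
Write $\E_\bx$ for the average over $(t,t')$.

Fix $m$, and suppose that $|I|$ and $|I'|$ are of order $n$. A given sequence of
$m$ disjoint pairs has the same probability under the chain as under independent
sampling from $I\times I'$. So, up to total variation $O(m^2/n)$, the increments
of all the scores over $m$ steps are sums of $m$ independent copies of
$(\Delta_\by)_\by$. We use this replacement without further comment.

Let $(X,Y)$ and $(X',Y')$ be independent copies of the equilibrium pair,
conditioned on $X\in A$ and $X'\in A'$. Put
\[
\Delta=\imath(X',Y)-\imath(X,Y)+\imath(X,Y')-\imath(X',Y'),\qquad
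\sigma^2=\E\Delta^2 .
\]
Then $0<\sigma\le\varepsilon$, since $K^*_X\ne K^*_{X'}$. Also
\[
\E[e^\Delta|X,X']=\sum_yK^*_{X'}(y)\sum_{y'}K^*_X(y')=1.
\]
The inequality $|e^x-1-x-x^2/2|\le|x|^3/4$, valid for $|x|\le1$, now gives
\begin{equation}\label{eq:drift}
|\E\Delta+\sigma^2/2|\le\varepsilon\sigma^2/4 .
\end{equation}

Both $\Delta_{\bar\by}$ and its square are finite sums of products
$f(x_t,\bar y_t)f'(x_{t'},\bar y_{t'})$ of bounded functions. Let $\cF$ consist
of the functions $f\mathbf 1_A$ and $f'\mathbf 1_{A'}$ that occur, together with
$\mathbf 1_A$ and $\mathbf 1_{A'}$. If some word $\by$ is typical for $\bx$,
then $|I|$ and $|I'|$ are of order $n$, and
$\E_\bx|\Delta_\by-\Delta_{\bar\by}|=O(\sqrt{\ell/n})$. Thus, uniformly over
typical pairs,
\begin{equation}\label{eq:mom}
\E_\bx\Delta_\by=\E\Delta+o(1),\qquad\E_\bx\Delta_\by^2=\sigma^2+o(1).
\end{equation}

\subsection{Positivity and Gaussian Comparison}

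\begin{lemma}[Positivity]\label{lem:pos}
Fix $u$. With probability tending to one, all codewords $\by,\by'$ with
$S_\by,S_{\by'}\ge u$ satisfy
$\E_\bX[\Delta_\by\Delta_{\by'}]\ge-3\varepsilon\sigma^2$.
\end{lemma}

\begin{proof}
Fix $m$, and let $\tilde\bX$ be obtained from $\bX$ by $m$ steps. It suffices to
bound the probability of a violation at $\tilde\bX$.

Let $\mathcal L$ be the set of codewords with $S_\by(\bX)\ge u-m$. Both words of
a violating pair belong to $\mathcal L$. Let $E$ be the event that all words of
$\mathcal L$ are typical for $\bX$ and that
$\sum_{\mathcal L}e^{S_\by(\bX)}\le m^2$. By Proposition~\ref{prop:first}, the
terms with $S_\by<m$ have expected sum at most $e(2m+|u|+2)+o(1)$, and
$\Pr(N_m>0)\le e^{-m}+o(1)$. Hence $\limsup_n\Pr(E^c)=O(1/m)$.

On $E$, one step changes $\E_\bx[\Delta_\by\Delta_{\by'}]$ by $O(1/n)$. For
large $n$, a pair that violates the bound at $\tilde\bX$ therefore has
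$\E_\bX[\Delta_\by\Delta_{\by'}]\le-2\varepsilon\sigma^2$. For such a pair,
\eqref{eq:drift} and~\eqref{eq:mom} give
\begin{align*}
\E_\bX e^{\Delta_\by+\Delta_{\by'}}
&\le1+\E_\bX(\Delta_\by+\Delta_{\by'})
+\tfrac{1+\varepsilon}2\,\E_\bX(\Delta_\by+\Delta_{\by'})^2\\
&\le1-\sigma^2+\tfrac12\varepsilon\sigma^2
+(1+\varepsilon)(1-2\varepsilon)\sigma^2+o(1)
\ \le\ 1-\tfrac14\varepsilon\sigma^2 .
\end{align*}
Apply Markov's inequality to $e^{S_\by+S_{\by'}}$ after $m$ steps, and sum over
these pairs. Given $\bX\in E$, a violation has probability at most
\[
e^{-2u}m^4(1-\varepsilon\sigma^2/4)^m+o(1).
\]
Let $n\to\infty$, and then $m\to\infty$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:slepian}
For each $\tau\ge1$ there is a function $\omega_\tau(\varepsilon)\ge0$, tending
to zero as $\varepsilon\to0$, with the following property. Let
$V=(V_1,\dots,V_J)$, with $J\le\tau e^{2\tau}$, be a sum of independent random
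vectors whose coordinates are bounded by $\varepsilon$. Suppose that
$|\Var V_i-\tau|\le5\varepsilon\tau$ and $\Cov(V_i,V_j)\ge-5\varepsilon\tau$ for
all $i,j$. Then, for all thresholds $u_i$,
\[
\Pr(V_i<u_i\text{ for all }i)\ge\prod_i\Pr(V_i<u_i)-\omega_\tau(\varepsilon).
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of examples with $\varepsilon\to0$ and a fixed
positive deficit. Absorb the means into the thresholds. Along a subsequence, $J$
is constant, the thresholds converge in $[-\infty,\infty]$, and the covariances
converge. By Lindeberg's theorem, $V$ tends to a centred Gaussian vector with
variances $\tau$ and nonnegative covariances. Slepian's
inequality~\cite{Slepian} states that the distribution function of such a vector
is at least the product of its marginal distribution functions. The marginals
are continuous, so all the probabilities converge, and we have a contradiction.
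\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}

Fix $\tau\ge1$. Put $m=\lceil\tau/\sigma^2\rceil$, so that
$\tau\le m\sigma^2\le(1+\varepsilon^2)\tau$. Let $\tilde\bX$ be obtained from
$\bX$ by $m$ steps, and put
\[
\pi_\by=\Pr\bigl(S_\by(\tilde\bX)\ge u\,\big|\,\bX\bigr).
\]
By~\eqref{eq:drift} and~\eqref{eq:mom}, for large $n$ the sum of $m$ independent
increments of a typical word has mean in $[-\tau,-\tau/3]$ and variance at most
$2\tau$.

\textit{Step 1 (Low scores do not matter).}
Let $\mathcal L=\{\by:S_\by(\bX)\ge u-2\tau\}$. By reversibility,
Proposition~\ref{prop:first} and Chebyshev's inequality,
\[
\E\sum_{\by\notin\mathcal L}\pi_\by
=\E\,\#\{\by:S_\by(\bX)\ge u,\ S_\by(\tilde\bX)<u-2\tau\}
\le\frac{2e^{-u}}\tau+o(1).
\]
Markov's inequality gives
$\Pr(|\mathcal L|>\tau e^{2\tau})\le e^{-u}/\tau+o(1)$.

\textit{Step 2 (Each word has a small chance).}
Run the chain twice from $\bX$, independently. By reversibility, the two
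endpoints have the joint law of a stationary chain at times $0$ and $2m$. So
$\E\sum\pi_\by^2$ is the expected number of words with score at least $u$ at
both times. Such a word either starts at or above $u+\tau/3$, or has an increment
above $-\tau/3$. For a typical word the increment has mean at most $-2\tau/3$ and
variance at most $4\tau$. Therefore
\[
\E\sum_\by\pi_\by^2\le e^{-u}\Bigl(e^{-\tau/3}+\frac{36}\tau\Bigr)+o(1)
\le\frac{39e^{-u}}\tau+o(1).
\]

\textit{Step 3 (Comparison with independence).}
Apply Proposition~\ref{prop:first}(B) and Lemma~\ref{lem:pos} at the level
$u-2\tau$. With probability tending to one, all words of $\mathcal L$ are
typical, and their one-step covariances are at least
$-3\varepsilon\sigma^2-\sigma^4\ge-4\varepsilon\sigma^2$. If also
$|\mathcal L|\le\tau e^{2\tau}$, their $m$-step increments satisfy the hypotheses
of Lemma~\ref{lem:slepian}. Given $\bX$, the probability that no word of
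$\mathcal L$ ends at or above $u$ is then at least
\[
\prod_\by(1-\pi_\by)-\omega_\tau(\varepsilon)-o(1).
\]
Here we have extended the product to the whole code, which only lowers it.

\textit{Step 4 (Averaging).}
Since $0\le e^{-x}-(1-x)\le x^2/2$ for $x\in[0,1]$,
\[
\prod_\by(1-\pi_\by)\ge\exp\Bigl(-\sum_\by\pi_\by\Bigr)-\frac12\sum_\by\pi_\by^2.
\]
Stationarity gives $\E\sum\pi_\by=\E N_u$. By Jensen's inequality and
Steps 1--3,
\[
\liminf_n\Pr(N_u=0)\ge\exp(-e^{-u})-\frac{23e^{-u}}\tau-\omega_\tau(\varepsilon).
\]
The theorem follows with
\[
\omega(\rho)=\min\Bigl\{1,\ \inf_{\tau\ge1,\ 2\rho<\varepsilon\le1/2}
\bigl(23/\tau+\omega_\tau(\varepsilon)\bigr)\Bigr\}.
\]
This function has the stated properties, as one sees by choosing first $\tau$
large and then $\varepsilon$ small. \qed

\section{The Exact Redundancy}\label{sec:main}

The Poisson bound says that the best normalised score is stochastically at most
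a Gumbel variable. A random code whose parameters are drawn from $\nu^*$ attains
this bound. Together these facts give the main result.

\begin{theorem}[Exact redundancy]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:nd} hold.
\begin{enumerate}[label=(\Alph*)]
\item If the law of $K^*_X$ has infinite support, then
\begin{align*}
D_n&=D+\frac1{\beta n}\Bigl(\frac12\log n-\Gamma_\fix-\gE+o(1)\Bigr),\\
J_n&=nF_\beta(q^*)+\frac12\log n-\Gamma_\ent-\gE+o(1).
\end{align*}
\item There is a universal nondecreasing function $\eta$, with
$0\le\eta\le1-\gE$ and $\eta(0)=\eta(0+)=0$, such that the following holds for
both problems. If the distortion is non-lattice, then every limit point of
$\Red_n-\frac12\log n$ lies in
\[
[-\Gamma-\gE-\eta(\rho),\ -\Gamma-\gE].
\]
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:rho}, part (A) follows from part (B). We prove the two bounds
in (B) using~\eqref{eq:red}.

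\subsection{Converse}

For any sequence of codes, put $M_n=\max_\by T_\by-h^*(\xi_n)$. The polynomial
$h^*$ has degree at most two, and $\xi_n$ has the same first two moments as
$\xi$. Hence $\E\max T_\by=\Gamma+\E M_n$.

Apply Proposition~\ref{prop:first}(A) and Theorem~\ref{thm:poisson}, and let
$B\to\infty$. This gives
\begin{equation}\label{eq:dom}
\limsup_n\Pr(M_n\ge u)\le\Psi_\rho(u):=
\min\bigl\{1,\ e^{-u},\ 1-\exp(-e^{-u})+(1+e^{-u})\omega(\rho)\bigr\}.
\end{equation}
The function $\Psi_0(u)=1-\exp(-e^{-u})$ is the tail of the standard Gumbel law,
whose mean is $\gE$. By~\eqref{eq:u1} and the tail bound for $\xi_n$, we have
$\Pr(M_n\ge u)\le Ce^{-c_1u}$ for $u\ge0$, uniformly in $n$. Write
\[
\E M_n=\int_0^\infty\Pr(M_n\ge u)\,du-\int_{-\infty}^0\Pr(M_n<u)\,du.
\]
Fatou's lemma, applied to each integral, gives
\[
\limsup_n\E M_n\le\gE+\eta(\rho),\qquad
\eta(\rho):=\int_\R(\Psi_\rho-\Psi_0)\,du .
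\]
The integrand is nonnegative. It is at most $\min\{1,e^{-u}\}-\Psi_0(u)$, whose
integral is $1-\gE$. Dominated convergence gives $\eta(0+)=0$. \qed

\subsection{Achievability}

\textit{Step 1 (One subcode).}
Fix $\delta$, $z$ and a mass $\pi>0$, with $z=0$ in the fixed-rate problem. Fix
also a bounded continuous probability density $\psi$ with respect to the standard
Gaussian measure on $\cH$. Let $\nu_1$ be the law of $(\phi,\delta,z)$ when
$\phi$ has this density.

Draw $\lfloor\pi e^{nR+\sqrt nz}\rfloor$ independent words $\bar\by\in\cY_*^n$
from the law proportional to $\psi(\phi_{\bar\by})\prod_tq^*(\bar y_t)$. Here
$\phi_{\bar\by}$ is the composition parameter of $\bar\by$, and the normalising
constant tends to one by the central limit theorem. Use the codewords
$y_t=\bar y_t+\delta(\bar y_t)/\sqrt n$, which lie in $\cY$ for large $n$. Give
each the weight $e^{-nR-\sqrt nz}$.

Given $\bx$, the expected number of draws with $T_\by\ge u$ is
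\begin{equation}\label{eq:count}
(\pi+o(1))\sqrt n\;\E^\bx\bigl[e^{-\bar T}\psi(\phi_{\bar\by});\
\bar T+U_n\ge u\bigr].
\end{equation}
Under $\E^\bx$ the letters $\bar y_t\sim K^*_{x_t}$ are independent. The variable
$\bar T$ is the score of $\bar\by$ with the same weight, and
\[
U_n=\imath(\bx,\by)-\imath(\bx,\bar\by)
=\frac1{\sqrt n}\sum_t\imath_\delta(x_t,\bar y_t)
+\frac1{2n}\sum_t(\delta^\top\nabla_y^2\imath\,\delta)(x_t,\bar y_t)+O(n^{-1/2}).
\]
Differentiating $c$ twice gives
$\E[\delta^\top\nabla_y^2\imath\,\delta]=-\E\imath_\delta^2-W(\delta)$.

\textit{Step 2 (Its intensity).}
Let $\mathbb G$ be the centred Gaussian process indexed by functions of $(X,Y)$,
with $\E[\mathbb Gf\,\mathbb Gf']=\Cov(f,f')$. Write $\xi$ and $\phi$ for its
restrictions to $\cE$ and $\cH$. Put
\[
\zeta=\mathbb G\imath-z,\qquad
U=\mathbb G\imath_\delta-\tfrac12\E\imath_\delta^2-\tfrac12W(\delta).
\]
Consider an infinite source sequence and a subsequence of lengths along which
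$\xi_n\to\xi$. By the strong law, the following statements hold for almost every
source sequence, along every such subsequence.

Under $\E^\bx$, the means and covariances of
$(\phi_{\bar\by},U_n,\bar T/\sqrt n)$ tend to those of $(\phi,U,\zeta)$ given
$\xi$. This uses the fact that $\cE$ contains $\Pi\cH$, $\E[\imath_\delta|X]$
and $\E[\imath|X]-R$. Also, locally uniformly in $\omega$,
\[
\frac1n\sum_t\bigl|\E^\bx e^{i\omega\imath(x_t,\bar y_t)}\bigr|\longrightarrow
\E\bigl|\E[e^{i\omega\imath}|X]\bigr|,
\]
and the limit is less than $1$ for $\omega\ne0$ by the non-lattice condition.
Apply Lemma~\ref{lem:llt} on $\{|\bar T|\le K\}$, and let $K\to\infty$. The lower
limit of~\eqref{eq:count} is at least
\[
\pi e^{-u}f_{\zeta|\xi}(0)\,\E\bigl[\psi(\phi)e^U\,\big|\,\xi,\ \zeta=0\bigr]
=\pi e^{-u}\Lambda_{\nu_1}(\xi),
\]
where $f_{\zeta|\xi}$ is the conditional density of $\zeta$.

To verify the equality, compute the continuous density of the measure
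$\E[\psi(\phi)e^U;(\xi,\zeta)\in\cdot\,]$ at $(\xi,0)$ by conditioning on $\phi$
instead of $\xi$. The variable $\mathbb G\imath_\delta$ is independent of $\phi$.
The factor $e^U$ multiplies the total mass by $e^{-W(\delta)/2}$ and shifts the
mean of $\mathbb Gf$ by $\E[f\imath_\delta]$. So, given $\phi$, the tilted law of
$(\xi,\zeta)$ is~\eqref{eq:limit}, and the equality follows
from~\eqref{eq:Lambda}.

\textit{Step 3 (Unions of subcodes).}
Take finitely many independent subcodes whose masses sum to one. Let one of them
have $\psi=1$, $\delta=0$, $z=0$ and mass $\pi_0>0$. If a word is repeated, keep
its largest weight. Let $\nu$ be the corresponding mixture of parameter laws.

Given $\bx$, the draws are independent. So the probability that none reaches $u$
is at most the exponential of minus the expected number that do. By Step 2, the
continuity of $\Lambda_\nu$, and the convergence in law of $\xi_n$,
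\[
\limsup_n\Pr(\max T_\by<u)\le\E\exp\bigl(-e^{-u}\Lambda_\nu(\xi)\bigr).
\]
The right side is the distribution function of $\log\Lambda_\nu(\xi)$ plus an
independent standard Gumbel variable. By Lemma~\ref{lem:tail} of
Appendix~\ref{app:tail}, the negative parts of $\max T_\by$ are uniformly
integrable. Hence
\[
\liminf_n\E\max T_\by\ge\E\log\Lambda_\nu(\xi)+\gE,
\]
and for each $n$ some realisation of the code does at least as well as the
average.

\textit{Step 4 (Optimisation).}
Finite mixtures of the laws in Step 1 are weakly dense among probability measures
on $\Theta$. Take such mixtures $\nu_j\to\nu^*$, and use
$\nu=(1-\pi_0)\nu_j+\pi_0\nu_0$, where $\nu_0$ is the law of the distinguished
subcode. For fixed $\xi$, the map $\theta\mapsto\Lambda_\theta(\xi)$ is bounded
and continuous, so $\Lambda_{\nu_j}\to\Lambda_{\nu^*}$ pointwise. Also
$\log\Lambda_\nu\ge\log(\pi_0\Lambda_{\nu_0})$, which is a quadratic polynomial.
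Fatou's lemma gives
\[
\liminf_j\E\log\Lambda_\nu\ge\Gamma+\log(1-\pi_0).
\]
Letting $\pi_0\to0$ completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Structure of Optimal Codes}

Call a sequence of codes \emph{asymptotically optimal} if it attains the supremum
in~\eqref{eq:red} up to $o(1)$.

\begin{corollary}[Gumbel law]
Under the hypotheses of Theorem~\ref{thm:main}(A), for every asymptotically
optimal sequence of codes, $\max_\by T_\by-h^*(\xi_n)$ converges in law to the
standard Gumbel distribution.
\end{corollary}

\begin{proof}
We have $\E M_n\to\gE$, and the positive parts of $M_n$ are uniformly integrable.
So $(M_n)$ is tight, and every limit law has mean at least $\gE$.
By~\eqref{eq:dom}, every limit law is stochastically at most the Gumbel law. It
must therefore equal that law.
\end{proof}

\begin{corollary}[Cost of constant composition]\label{cor:cc}
Under the same hypotheses, consider fixed-rate codes in $\cY_*^n$ whose words have
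composition $q^*+o(n^{-1/2})$, uniformly over the code. Their redundancy exceeds
$\Red_n^\fix$ by at least $\sum_jg(s_j)-o(1)$. This sum is positive if $N\ge3$.
\end{corollary}

\begin{proof}
The only limiting parameter is $\theta=0$. So the converse applies with
$\log\Lambda_0$ in place of $h^*$, and with $\Gamma_0$ in place of $\Gamma$.

If $N\ge3$, choose $\phi\ne0$ orthogonal to $b$, and put $\theta=(\phi,0,0)$. Then
\[
\|\alpha_\theta\|^2=\ip\phi{\G(I-\G)^{-2}\phi}>\ip\phi{\G(I-\G)^{-1}\phi}=Q(\theta),
\]
so some $s_j$ exceeds one.
\end{proof}

\section{Squared Error and Exact Models}\label{sec:models}

For squared error most of the hypotheses hold automatically. For symmetric models
the water-filling can be done in closed form.

\subsection{Squared Error}

Let $X$ be a real source with compact, infinite support. Let $d(x,y)=(x-y)^2$,
and allow arbitrary real reproductions. Clipping a code increases neither its
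distortion, its size nor its entropy. We may therefore take $\cY$ to be a compact
interval containing the support of $X$ in its interior.

Let $q^*$ minimise $F_\beta$. Then $c\le1$, with equality on the support of
$q^*$. The function $c$ is real-analytic, and it is strictly monotone on either
side of the convex hull of the source. So $q^*$ has finitely many atoms, all
interior to $\cY$; this discreteness is classical~\cite{Rose}. Call $\beta$
\emph{regular} if $R>0$, $c<1$ away from the atoms, and $c''<0$ at the atoms.

\begin{corollary}[Squared error]
For such a source, both expansions of Theorem~\ref{thm:main}(A) hold at every
regular $\beta$.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:nd}(ii) follows from regularity and compactness. If
$\Pi\phi=0$, the exponential sum $\sum_yq^*(y)\phi(y)e^{2\beta xy-\beta y^2}$
vanishes on an infinite compact set, so $\phi=0$. Hence $\lam>0$. Finally, the map
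$x\mapsto K^*_x$ is continuous and injective, so the law of $K^*_X$ has infinite
support.
\end{proof}

\begin{remark}[A family of regular examples]
Let $X$ be symmetric, and let $y_0>0$ solve $y_0=\E[X\tanh(2\beta Xy_0)]$. The
uniform law on $\{\pm y_0\}$ has
\[
c(y)=e^{\beta(y_0^2-y^2)}\,\E\frac{\cosh(2\beta Xy)}{\cosh(2\beta Xy_0)},
\qquad c(\pm y_0)=1,\qquad c'(\pm y_0)=0.
\]
For $X=\pm1$ and $\beta>\frac12$, the points $\pm y_0$ are the only maxima of $c$,
and they are non-degenerate. The root $y_0$ and these properties persist under
small perturbations. So $\beta$ is regular for every symmetric law on $[-2,2]$
that has infinite support and is weakly close enough to this one.
\end{remark}

\subsection{Symmetric Finite Reproduction Alphabets}

Suppose that $\cY$ is finite, $b=0$ and $\Pi^*a=0$. This holds when the symmetries
of $(p,d,q^*)$ act transitively on $\cY_*$. In this case
\[
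v=\E\Var(\imath|X),\qquad \|a\|^2=\Var\E[\imath|X].
\]
By~\eqref{eq:forms}, the fixed-rate eigenvalues are $s_i=1/(1-\lambda_i)$. Entropy
coding adds the single eigenvalue $\|a\|^2/v$. The sum of the $g(s_i)$ cancels the
last two terms of~\eqref{eq:G0}, so
\[
\Gamma_\fix=-\frac12\log(2\pi v)-\frac{\|a\|^2}{2v},\qquad
\Gamma_\ent=\Gamma_\fix+g\Bigl(\frac{\|a\|^2}v\Bigr).
\]
For the fixed-rate problem, $\nu^*$ is the standard Gaussian measure on $\cH$,
which corresponds to independent letters drawn from $q^*$.

Under the hypotheses of Theorem~\ref{thm:main}(A), this has three consequences.
First, Shannon's random code is optimal among fixed-rate codes up to $o(1)$ in
total distortion. Second, entropy coding improves the constant exactly when
$\Var\E[\imath|X]>\E\Var(\imath|X)$. Third, the penalty in
Corollary~\ref{cor:cc} depends only on the relaxation spectrum:
\[
\sum_ig(s_i)=\frac12\sum_i\Bigl(\frac{\lambda_i}{1-\lambda_i}
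+\log(1-\lambda_i)\Bigr).
\]

\section{Conclusion}\label{sec:conclusion}

\noindent\textbf{Summary of results.}
Suppose that the distortion is bounded and smooth, the BA fixed point is finitely
supported and non-degenerate, and the equilibrium kernel takes infinitely many
values. Then the redundancy of optimal fixed-rate and entropy-coded quantisers is
$\frac12\log n-\Gamma-\gE+o(1)$. The constant $\Gamma$ comes from a Gaussian
problem built from the relaxation kernel and the information density. Euler's
constant comes from the Poisson bound, which holds for all codes.

\medskip
\noindent\textbf{What remains open.}
For a finite source alphabet the exchange chain has no arbitrarily small steps.
Pairwise positivity then no longer controls the joint law of the increments, and
we have not removed the term $\eta(\rho)$. Lattice distortions, including Hamming
distortion, are not treated. Neither are critical temperatures, unbounded
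distortions, or fixed points with infinite support, such as that of the quadratic
Gaussian problem.

\appendices

\section{A Local Limit Lemma}\label{app:llt}

The following statement is local in one coordinate and weak in the others. The
proof is the standard Fourier argument; compare~\cite[Ch.~10]{Breiman}.

\begin{lemma}\label{lem:llt}
For each $n$, let $(A_{n,t},V_{n,t})$, $t\le n$, be independent, uniformly bounded
random vectors in $\R\times\R^j$. Put $T_n=\sum_tA_{n,t}-t_n$, with $t_n$
deterministic, and $V_n=n^{-1/2}\sum_tV_{n,t}$. Suppose that the means and
covariances of $(V_n,T_n/\sqrt n)$ tend to those of a Gaussian vector $(V,\zeta)$
with $\Var\zeta>0$. Suppose also that, for each compact
$\Omega\subset\R\setminus\{0\}$,
\[
\limsup_n\sup_{\omega\in\Omega}\frac1n\sum_t|\E e^{i\omega A_{n,t}}|<1 .
\]
Let $f_\zeta$ be the density of $\zeta$. Then
\[
\sqrt n\,\E G(T_n,V_n)\longrightarrow
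f_\zeta(0)\int_\R\E[G(s,V)\,|\,\zeta=0]\,ds
\]
for every bounded $G$ that vanishes for large $|s|$ and is almost everywhere
continuous with respect to the limit measure.
\end{lemma}

\begin{proof}
Fix $\vartheta\in\R^j$, and put
$\chi_n(s)=\E\exp(isT_n/\sqrt n+i\vartheta\cdot V_n)$. By Lindeberg's theorem,
$\chi_n$ converges pointwise to the corresponding Gaussian transform $\chi$.

A random variable with $|Z|\le1$ satisfies $|\E e^{iZ}|\le\exp(-\frac14\Var Z)$.
Hence there is $\omega_0>0$ such that, for large $n$,
\[
|\chi_n(s)|\le C_\vartheta e^{-c_1s^2}\qquad\text{for }|s|\le\omega_0\sqrt n.
\]
For $\omega=s/\sqrt n$ in a compact set avoiding zero, the $t$th factor of
$\chi_n$ has modulus at most $|\E e^{i\omega A_{n,t}}|+O(n^{-1/2})$. By the
arithmetic--geometric mean inequality, $\chi_n$ is exponentially small there.

Let $G_0$ be continuous and integrable, with a compactly supported Fourier
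transform. Fourier inversion and these bounds give
\begin{align*}
\sqrt n\,\E[G_0(T_n)e^{i\vartheta\cdot V_n}]
&=\frac1{2\pi}\int\hat G_0(s/\sqrt n)\chi_n(s)\,ds\\
&\longrightarrow\frac{\hat G_0(0)}{2\pi}\int\chi
=f_\zeta(0)\,\E[e^{i\vartheta\cdot V}|\zeta=0]\int G_0 .
\end{align*}
Take $G_0(s)=e^{i\omega s}G_1(s)$, where
\[
G_1(s)=\Bigl(\frac{\sin s}{s}\Bigr)^2+\Bigl(\frac{\sin\pi s}{\pi s}\Bigr)^2>0.
\]
By L\'evy's continuity theorem, the finite measures
$G_1(s)\sqrt n\Pr(T_n\in ds,V_n\in\cdot\,)$ converge weakly. Integrating $G/G_1$
against them proves the lemma.
\end{proof}

\section{The Lower Tail of a Random Code}\label{app:tail}

\begin{lemma}\label{lem:tail}
Draw $\lfloor\pi_0e^{nR}\rfloor$ words with independent letters of law $q^*$, and
give each the weight $e^{-nR}$. Then the negative parts of $\max_\by T_\by$ are
uniformly integrable for large $n$.
\end{lemma}

\begin{proof}
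Constants may depend on $\pi_0$. We always have $\max T_\by\ge-Cn$. It therefore
suffices to prove
\begin{equation}\label{eq:tail}
\Pr(\max T_\by<-u)\le Ce^{-c_1u}\qquad\text{for }0\le u\le\log^2n.
\end{equation}

Let $P^\bx=\prod_tK^*_{x_t}$, and let $T$ be the score of a word drawn from
$P^\bx$. Its mean is
\[
\mu=\sqrt n\ip{\xi_n}{a+\Pi b}+\tfrac12\log n.
\]
Since $\E\Var(\imath|X)\ge v$, its variance is at least $nv/2$ outside a set of
$\bx$ of exponentially small probability. Take $\bx$ outside this set, with
$\|\xi_n\|^2\le u$.

Let $P^\bx_s$ be the tilt of $P^\bx$ by $e^{sT}$. For $|s|\le1$, the variance of
$T$ under $P_s^\bx$ is of order $n$, because $\imath$ is bounded. By the
Berry--Esseen theorem there is a constant $L$ such that, under each of these
tilts, $T$ is within $L$ of its mean with probability at least $c_1/\sqrt n$.

Put $t_0=L-u$. For large $n$ there is an $s$ with $|s|\le C|\mu-t_0|/n\le1$ for
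which the tilted mean is $t_0$. Jensen's inequality gives
$\E^\bx e^{sT}\ge e^{s\mu}$, and so
\[
P^\bx(|T-t_0|\le L)\ge e^{s(\mu-t_0)-L}\,\frac{c_1}{\sqrt n}
\ge\frac{1}{\sqrt n}\exp\bigl(-C-C\|\xi_n\|^2\bigr).
\]
By~\eqref{eq:count}, the expected number of draws with score at least $-u$ is
therefore at least $\exp(u-C'-C'\|\xi_n\|^2)$, for a constant $C'\ge1$.
Consequently
\[
\Pr(\max T_\by<-u)\le e^{-c_1n}+\Pr\bigl(C'\|\xi_n\|^2>u/2\bigr)
+\exp\bigl(-e^{u/2-C'}\bigr).
\]
The tail bound for $\xi_n$ now gives~\eqref{eq:tail}.
\end{proof}

\end{document}
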